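# A short proof of the local 1.5-Q-superlinear rate of the primal-dual nonlinear rescaling method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Griva and Polyak on the primal-dual nonlinear rescaling method with dynamic scaling parameter update (PDNRD). The theorem gives a local 1.5-Q-superlinear rate under the standard second order optimality conditions and Lipschitz continuity of the Hessians. We show that a row scaling turns the PDNRD step into a Newton step for the Karush-Kuhn-Tucker equations with a perturbed Jacobian. The original proof uses a bounded third derivative of the transformation $\psi$ near zero. We use only $\psi''(t)-\psi''(0)=O(|t|)$, and we prove that the theorem fails for every admissible $\psi$ without this property.

**Key words.** Nonlinear rescaling, primal-dual method, Newton's method, superlinear convergence.

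## 1. Introduction

Nonlinear rescaling (NR) methods (see [6]) replace each constraint $c_i(x)\ge 0$ by the equivalent constraint $k^{-1}\psi(kc_i(x))\ge 0$ and work with the Lagrangian of the new problem. Their primal-dual versions apply Newton's method to the stationarity condition and the multiplier update together. Polyak and Griva [8] obtained a linear rate for a fixed scaling parameter $k$. In [3] Griva and Polyak tied $k$ to a merit function and proved that the resulting PDNRD method has a local 1.5-Q-superlinear rate. They later obtained this rate for problems that also have equality constraints [4], and Polyak obtained a quadratic rate for a different NR scheme [7].

The proof of the main result of [3], its Theorem 1, starts from a two-sided error bound for the merit function. It then estimates and eliminates the multipliers of the inactive constraints. The remaining linear system is compared, in both its matrix and its right-hand side, with the Newton system for the active constraints. Finally, the quadratic convergence of that auxiliary Newton method is invoked.

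Our first contribution is a proof that needs none of these stages. We divide each multiplier equation by a positive number, chosen so that the right-hand side of the system becomes *exactly* the negative Karush-Kuhn-Tucker (KKT) residual. At distance $\varepsilon$ from the solution, the scaled matrix differs from the KKT Jacobian at the solution by $O(\sqrt\varepsilon)$. The bound $O(\varepsilon^{3/2})$ for the new error then takes one line.

Our second contribution concerns the smoothness of $\psi$. The theorem in [3] is stated for a class of $C^2$ transformations, but its proof uses a bound on $\psi'''$ near zero, which a footnote justifies for the transformations listed there. We work with the weaker condition $\psi''(t)-\psi''(0)=O(|t|)$ and show that it is necessary. The short proof therefore covers every transformation in the class for which the theorem is true.

Apart from the choice of scaling, the tools are classical. Nonsingularity of the KKT Jacobian goes back to Fiacco and McCormick [1], and it underlies the local theory of primal-dual interior point methods (see [9]). The last line of our proof is the usual estimate for Newton's method with an inexact Jacobian (see [5]). The scaling is analogous to the passage from $\lambda_i=\mu/c_i(x)$ to $\lambda_ic_i(x)=\mu$ in barrier methods (see [2]). We know of no earlier use of it for the PDNRD step. Our detailed comparison is with the proof in [3], and we cite [4] and [7] for their results only.

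Section 2 lists the assumptions on the problem, and section 3 describes the method. Section 4 contains the whole proof. Section 5, which the proof does not use, shows that the theorem is sharp. Section 6 closes with remarks on its scope.

## 2. The problem and the assumptions

We consider the problem

$$(\mathcal P)\qquad \min\{f(x)\mid x\in\mathbb R^n,\ c_i(x)\ge 0,\ i=1,\dots,m\}$$

with Lagrangian $L(x,\lambda)=f(x)-\sum_{i=1}^m\lambda_ic_i(x)$. We write $y=(x,\lambda)$ and denote by $\nabla c(x)$ the matrix with rows $\nabla c_i(x)^T$. We use the maximum norm for vectors and the induced norm for matrices.

Let $y^*=(x^*,\lambda^*)$ be a KKT pair:

$$\nabla_xL(y^*)=0,\qquad c_i(x^*)\ge0,\quad \lambda_i^*\ge 0,\quad \lambda_i^*c_i(x^*)=0,\quad i=1,\dots,m.$$

The active and inactive sets are $I^*=\{i: c_i(x^*)=0\}$ and $I^0=\{i:c_i(x^*)>0\}$. We make three assumptions.

**A.** The Hessians of $f$ and of all $c_i$ exist and are Lipschitz continuous near $x^*$.

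**B.** The gradients $\nabla c_i(x^*)$, $i\in I^*$, are linearly independent, and $\lambda_i^*>0$ for $i\in I^*$.

**C.** $u^T\nabla^2_{xx}L(y^*)u>0$ for every $u\ne0$ such that $\nabla c_i(x^*)^Tu=0$ for all $i\in I^*$.

These are the hypotheses on the problem in [3, Theorem 1], where **B** and **C** are called the standard second order optimality conditions. We do not assume convexity.

## 3. Transformations and the PDNRD step

The class $\Psi$ of [3] consists of the $C^2$ functions $\psi$ with the following properties, where $a,b_1,b_2$ are positive constants.

$1^0$. $\psi(0)=0$.

$2^0$. $\psi'(t)>0$.

$3^0$. $\psi'(0)=1$.

$4^0$. $\psi''(t)<0$.

$5^0$. $\psi(t)\le-at^2$ for $t\le0$.

$6^0$. $\psi'(t)\le b_1t^{-1}$ and $-\psi''(t)\le b_2t^{-2}$ for $t>0$.

We take the domain of $\psi$ to be an open interval containing $[0,\infty)$, as in all the examples of [3]. If some constraint is inactive, the step below needs this in order to be defined near $y^*$. Otherwise only the values of $\psi$ near zero matter.

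Our smoothness condition is

$$\psi''(t)-\psi''(0)=O(|t|)\quad\text{as } t\to0. \tag{3.1}$$

It holds whenever $\psi'''$ is bounded near zero. In particular it holds for all the transformations listed in [3], namely $1-e^{-t}$, $\ln(1+t)$, $t/(1+t)$ and their quadratic extrapolations.

The method uses the merit function

$$\nu(y)=\max\Big\{\|\nabla_xL(y)\|,\ -\min_i c_i(x),\ \sum_{i=1}^m|\lambda_i||c_i(x)|,\ -\min_i\lambda_i\Big\}.$$

At $y^*$ we have $\nu=0$ and the method stops. If $\nu(y)>0$, put

$$k=\nu(y)^{-1/2},\qquad t_i=kc_i(x).$$

The PDNRD step [3, (4.11)–(4.13)] is $\hat y=y+\Delta y$, where $\Delta y=(\Delta x,\Delta\lambda)$ solves

$$\big(\nabla^2_{xx}L(y)+k^{-2}I_n\big)\Delta x-\nabla c(x)^T\Delta\lambda=-\nabla_xL(y), \tag{3.2}$$

$$-k\lambda_i\psi''(t_i)\nabla c_i(x)^T\Delta x+\Delta\lambda_i=\lambda_i\big(\psi'(t_i)-1\big),\quad i=1,\dots,m. \tag{3.3}$$

## 4. Local rate of convergence of the PDNRD method

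The KKT residual and its Jacobian at $y^*$ are

$$F(y)=\begin{bmatrix}\nabla_xL(y)\\ (\lambda_ic_i(x))_{i=1}^m\end{bmatrix},\qquad 
J=\begin{bmatrix}\nabla^2_{xx}L(y^*)&-\nabla c(x^*)^T\\ \operatorname{diag}(\lambda_i^*)\nabla c(x^*)&\operatorname{diag}(c_i(x^*))\end{bmatrix}.$$

We need one classical fact [1], and we include its proof.

**Lemma 1.** *Under assumptions **A**–**C** the matrix $J$ is nonsingular.*

*Proof.* Let $J(u,v)=0$. The last $m$ rows give $\nabla c_i(x^*)^Tu=0$ for $i\in I^*$ and $v_i=0$ for $i\in I^0$. Hence $v^T\nabla c(x^*)u=0$, and multiplying the first block row by $u^T$ gives $u^T\nabla^2_{xx}L(y^*)u=0$. By **C**, $u=0$. The first block row now reads $\sum_{i\in I^*}v_i\nabla c_i(x^*)=0$, so $v=0$ by **B**. $\square$

**Theorem 1** (Griva and Polyak). *Let **A**–**C** hold and let $\psi\in\Psi$ satisfy (3.1). There are $\varepsilon_0>0$ and $C>0$, depending only on the problem data and $\psi$, with the following property. For every $y$ with $0<\|y-y^*\|\le\varepsilon_0$, the system (3.2)–(3.3) is well defined and has a unique solution, and*

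$$\|\hat y-y^*\|\le C\|y-y^*\|^{3/2}. \tag{4.1}$$

*Proof.* Let $\varepsilon=\|y-y^*\|>0$ be small. All constants in $O(\cdot)$ depend only on the problem data and $\psi$. Since $F(y^*)=0$ and the Jacobian of $F$ is Lipschitz near $y^*$,

$$F(y)=J(y-y^*)+O(\varepsilon^2). \tag{4.2}$$

In particular $F(y)\ne0$, by Lemma 1. The function $\nu$ is Lipschitz near $y^*$ and vanishes at $y^*$, so $0<\|F(y)\|\le\nu(y)=O(\varepsilon)$. Thus $k$ is defined and $1/k=O(\sqrt\varepsilon)$. Using also $|\lambda_ic_i(x)|\le\nu(y)=k^{-2}$, we get

$$|t_i|\le\frac1{k\lambda_i}=O(\sqrt\varepsilon),\ \ i\in I^*,\qquad\quad 0<\frac1{t_i}=\frac1{kc_i(x)}=O(\sqrt\varepsilon),\ \ i\in I^0. \tag{4.3}$$

So every $t_i$ lies in the domain of $\psi$.

Now we scale the system. Let

$$g(t)=-\int_0^1\psi''(st)\,ds.$$

By $3^0$ and $4^0$ we have $tg(t)=1-\psi'(t)$ and $g(t)>0$. The right-hand side of (3.3) therefore equals $-kg(t_i)\,\lambda_ic_i(x)$. After we divide (3.3) by $kg(t_i)$, the system (3.2)–(3.3) becomes

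$$M\Delta y=-F(y),\qquad M=\begin{bmatrix}\nabla^2_{xx}L(y)+k^{-2}I_n&-\nabla c(x)^T\\ \operatorname{diag}(p_i)\nabla c(x)&\operatorname{diag}(q_i)\end{bmatrix}, \tag{4.4}$$

where

$$p_i=-\frac{\lambda_i\psi''(t_i)}{g(t_i)},\qquad q_i=\frac1{kg(t_i)}.$$

We claim that

$$p_i=\lambda_i^*+O(\sqrt\varepsilon),\qquad q_i=c_i(x^*)+O(\sqrt\varepsilon),\qquad i=1,\dots,m. \tag{4.5}$$

Let $i\in I^*$. By (3.1) and (4.3), both $-\psi''(t_i)$ and $g(t_i)$ are within $O(\sqrt\varepsilon)$ of the positive number $-\psi''(0)$. Hence $p_i=\lambda_i+O(\sqrt\varepsilon)$ and $q_i=O(1/k)$. This gives (4.5), because $c_i(x^*)=0$.

Let $i\in I^0$. By $2^0$, $4^0$, $6^0$ and (4.3), both $\psi'(t_i)$ and $t_i\psi''(t_i)$ are $O(\sqrt\varepsilon)$. Hence

$$p_i=-\frac{\lambda_it_i\psi''(t_i)}{1-\psi'(t_i)}=O(\sqrt\varepsilon),\qquad q_i=\frac{c_i(x)}{1-\psi'(t_i)}=c_i(x^*)+O(\sqrt\varepsilon).$$

This gives (4.5), because $\lambda_i^*=0$.

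By (4.5), assumption **A** and $k^{-2}=O(\varepsilon)$, we have $M=J+O(\sqrt\varepsilon)$. Matrix inversion is continuous at the nonsingular matrix $J$, so $M^{-1}$ exists and is uniformly bounded for small $\varepsilon$. From (4.4) and (4.2),

$$\hat y-y^*=M^{-1}\big[M(y-y^*)-F(y)\big]=M^{-1}\big[(M-J)(y-y^*)+O(\varepsilon^2)\big]=O(\varepsilon^{3/2}).\qquad\square$$

*Remark 1.* The theorem puts no sign restriction on $\lambda$, so it can be applied repeatedly. Decrease $\varepsilon_0$ so that $C\sqrt{\varepsilon_0}\le1/2$. Then the iterates from any point within $\varepsilon_0$ of $y^*$ stay in that neighborhood. They either reach $y^*$ or converge to it with Q-order at least $1.5$.

*Remark 2.* The estimates $t_i=O(\sqrt\varepsilon)$, $i\in I^*$, also appear in [3, (4.39)]. There they are derived from the upper bound $k=O(\varepsilon^{-1/2})$, which rests on the error bound for $\nu$. In (4.3) they come directly from the complementarity term of $\nu$, and no upper bound on $k$ in terms of $\varepsilon$ is needed.

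*Remark 3.* Condition (3.1) is needed only for the rate at which $p_i\to\lambda_i^*$, $i\in I^*$. For an arbitrary $\psi\in\Psi$, continuity of $\psi''$ still gives $M\to J$. The same proof then yields $\|\hat y-y^*\|=o(\|y-y^*\|)$.

## 5. Sharpness of the theorem

A single linear program shows that neither the exponent in (4.1) nor condition (3.1) can be improved.

**Proposition 1.** *Let $\psi\in\Psi$. Consider the problem $\min\{x\mid x\in\mathbb R,\ x\ge0\}$, which satisfies **A**–**C** at $y^*=(0,1)$.*

*1) The bound (4.1) near $y^*$ is false if $3/2$ is replaced by a larger exponent.*

*2) If (4.1) holds with some $C$ for all $y\neq y^*$ near $y^*$, then $\psi$ satisfies (3.1).*

*Proof.* We drop the index $i$ and write $\nu=\nu(y)$. The scaling that leads to (4.4) does not use (3.1), and here it gives

$$\nu\Delta x-\Delta\lambda=\lambda-1,\qquad p\Delta x+q\Delta\lambda=-\lambda x,$$

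with $p,q>0$ for $y\ne y^*$ near $y^*$. Therefore

$$\hat x=x+\frac{q(\lambda-1)-\lambda x}{p+q\nu}. \tag{5.1}$$

1) Take $y=(0,1+\varepsilon)$ with $\varepsilon>0$. Then $\nu=\varepsilon$, $p=1+\varepsilon$ and $q=\sqrt\varepsilon/g(0)$. By (5.1), $\hat x/\varepsilon^{3/2}\to1/g(0)>0$ as $\varepsilon\to0$.

2) Take $y=(t|t|,1)$ with small $t\ne0$. Then $\|y-y^*\|=\nu=t^2$ and $kx=t$, so $p=-\psi''(t)/g(t)$ and $q=|t|/g(t)$. By (5.1) and (4.1),

$$1-\frac1{p+qt^2}=\frac{\hat x}{x}=O(|t|).$$

Hence $p=1+O(|t|)$, that is, $\psi''(t)+g(t)=O(|t|)$. Differentiating $tg(t)=1-\psi'(t)$ at $t\ne0$ gives $tg'(t)=-\psi''(t)-g(t)$. So $g'$ is bounded on a punctured neighborhood of zero. Since $g$ is continuous, $g(t)=g(0)+O(|t|)$. Thus

$$\psi''(t)=-g(0)+O(|t|)=\psi''(0)+O(|t|).\qquad\square$$

*Remark 4.* Condition (3.1) does not follow from $1^0$–$6^0$. Let

$$\psi(t)=\int_0^t\exp\big(-s-s\sqrt{|s|}\big)\,ds,\qquad\text{so that}\qquad \psi''(t)=-\Big(1+\tfrac32\sqrt{|t|}\Big)\psi'(t).$$

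Properties $1^0$–$4^0$ are immediate, and $6^0$ follows from exponential decay. Property $5^0$ holds with $a=1/2$, because $\psi'(s)\ge|s|$ for $s\le0$. However, $\psi''(t)-\psi''(0)\sim-\frac32\sqrt{|t|}$ as $t\to0$. By Proposition 1, the bound (4.1) fails for this member of $\Psi$. So [3, Theorem 1] must be read with an additional smoothness hypothesis, as in its own proof, and (3.1) is the weakest possible one.

## 6. Concluding remarks

Up to a row scaling, the PDNRD step is a Newton step for the equations $\nabla_xL(x,\lambda)=0$, $\lambda_ic_i(x)=0$, with the exact residual and an approximate Jacobian. The transformation, the scaling parameter and the regularization enter only through the matrix. Under the hypotheses of Theorem 1 they perturb it by $O(\|y-y^*\|^{1/2})$, which explains the exponent $1+\frac12$.

Like the main theorem of [3], Theorem 1 is local. For convex problems, Griva and Polyak also embed the step in a line search algorithm and study its global convergence [3, section 5 and Theorem 2]. That analysis takes (4.1) as one of its inputs, and we have not reproved it here.
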